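# Lagrange Multipliers without Scalarization for Proper Efficiency in Set-Valued Optimization on Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Hernández, Jiménez and Novo for Benson proper efficiency on real linear spaces requires an ordering cone with solid algebraic dual, and such a cone is finite dimensional. We assume only a convexity and relative solidity condition on the image of the problem and a constraint qualification, both implied by their hypotheses. When the constraint space is finite dimensional, we prove the rule for every nontrivial pointed convex ordering cone, even one without strictly positive functionals. A version for locally convex spaces is also given. The restriction on the constraints is sharp: for a relatively solid constraint cone $D$ and problems of Slater type, the rule holds for all ordering cones if and only if the dual of $D$, taken in the span of $D$, is finite dimensional. Finally, an ordering cone admits the rule with rank-one multipliers for all constraint spaces if and only if it has an algebraic Kreps–Yan property.

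*Keywords:* Set-valued optimization, proper efficiency, Lagrange multipliers, vector closure, Dvoretzky's theorem

*2020 Mathematics Subject Classification:* 90C29, 90C46, 90C48

## 1. Introduction

Proper efficiency, in the forms due to Hurwicz [9] and Benson [3], discards those efficient solutions of a vector optimization problem whose trade-offs degenerate. Two tools are commonly used to study it. Scalarization replaces the vector objective by a real one, and a multiplier rule moves the constraints into the objective by means of a positive linear operator. To our knowledge, the existing rules of this kind for Benson proper efficiency are deduced from scalarization. They therefore need a strictly positive functional on the ordering cone, and usually much more.

In topological linear spaces, Li [11] obtained both kinds of theorem for cone-subconvexlike set-valued maps, and Yang, Li and Wang [18] introduced the wider class of nearly subconvexlike maps. Qiu [14] described Benson proper efficiency through dual cones. García-Castaño and Melguizo Padial [5] used convex processes instead of linear operators as multipliers. For spaces without topology, Adán and Novo [1, 2] introduced the vector closure and the corresponding notions of proper efficiency. Hernández, Jiménez and Novo [8] then proved a scalarization theorem and a multiplier rule for set-valued problems, assuming that the dual $K^+$ of the ordering cone $K$ is solid. Liang and Wan [12] relaxed their convexity assumption, Günther, Khazayel and Tammer [6] scalarized a notion of Henig type, and Novo and Zălinescu [13] examined the relative solidity of dual cones.

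Our aim is to determine how far the multiplier rule [8, Theorem 6.2] depends on the ordering cone. We work under an almost convexity and relative solidity condition (A1) and a constraint qualification (A2). For finitely many constraints we show that any pointed convex cone $K\neq\{0\}$ will do (Theorem 6.2). Scalarization may be impossible in this generality. Instead we find one multiplier that is shared by a whole family of positive functionals. We then prove a converse. For every relatively solid constraint cone whose dual, taken in its span, is infinite dimensional, there is a convex problem of Slater type without multipliers of any rank (Theorem 7.3). The ordering cone in these problems is always the same, and it is solid, vectorially closed and has a base. These two theorems are the main contribution.

Section 2 fixes the terminology and recalls the rule of [8]. Section 3 introduces our hypotheses, and Section 4 gives a dual description of proper minimizers. Section 5 extends the scalarization theorem of [8] to cones with an algebraic Kreps–Yan property, by adapting arguments from mathematical finance [10, 15]. The multiplier rules are proved in Section 6 and their sharpness in Section 7.

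## 2. Notations and preliminaries

All linear spaces are real, all cones contain the origin, and $\mathbb N=\{1,2,\dots\}$. For a nonempty subset $A$ of a linear space $V$ we write $\operatorname{cone}(A)=\{ta: t\ge0,\ a\in A\}$ and $L(A)=\operatorname{span}(A-A)$. The core $\operatorname{cor}(A)$ is the algebraic interior of $A$. The intrinsic core $\operatorname{icr}(A)$ is the algebraic interior relative to the affine hull. The set $A$ is *solid* if $\operatorname{cor}(A)\ne\emptyset$ and *relatively solid* if $\operatorname{icr}(A)\neq\emptyset$. Its *vector closure* [1] is

$$\operatorname{vcl}(A)=\{b\in V:\ \exists v\in V,\ \exists t_n\to0^+ \text{ with } b+t_nv\in A \text{ for all } n\},$$

and $A$ is *vectorially closed* if $A=\operatorname{vcl}(A)$. We denote the algebraic dual by $V'$ and put $A^+=\{f\in V': f\ge0\text{ on }A\}$. This set does not change when $A$ is replaced by its conic hull, convex hull or vector closure.

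The following facts are standard. We include a proof for completeness.

**Lemma 2.1.** *Let $C\subset V$ be a convex cone and $u\in\operatorname{icr}(C)$.*

(i) *$\operatorname{vcl}(C)\subset L(C)$ and $u+\operatorname{vcl}(C)\subset\operatorname{icr}(C)$.*

(ii) *$\operatorname{vcl}(C)=\{v\in V: f(v)\ge0\ \forall f\in C^+\}$, and this is a vectorially closed, relatively solid convex cone.*

(iii) *For each $v\in L(C)$ there is $c>0$ such that $|f(v)|\le cf(u)$ for all $f\in C^+$.*

*Proof.* (i) Let $b+t_nv\in C$ with $t_n\to0^+$. Two different values of $t_n$ show that $v,b\in L(C)$. For large $n$ we have $u/2-t_nv\in C$, so
$$u+b=u/2+(u/2-t_nv)+(b+t_nv)\in u/2+C\subset\operatorname{icr}(C).$$

(ii) Given $v\notin\operatorname{vcl}(C)$, we need $f\in C^+$ with $f(v)<0$. If $v\notin L(C)$, we can take $f$ vanishing on $L(C)$. Otherwise $C\ne L(C)$, so $-u\notin C$. Then $p(w)=\inf\{t: w+tu\in C\}$ is a finite sublinear function on $L(C)$, with $p\le0$ on $C$ and $p(v)>0$. The Hahn–Banach theorem gives a linear $g\le p$ with $g(v)=p(v)$, and we let $f$ be a linear extension of $-g$. The last assertion follows from the formula just proved and (i).

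(iii) Choose $c>0$ with $cu\pm v\in C$. □

From now on, $K\ne\{0\}$ is a convex cone in a linear space $Y$ which is pointed, that is, $K\cap(-K)=\{0\}$. Further, $D$ is a convex cone in a linear space $Z$. No closedness or solidity is assumed unless stated. We put
$$K^{+s}=\{\varphi\in Y':\varphi(k)>0\ \ \forall k\in K\setminus\{0\}\},$$
and $\mathcal L_+(Z,Y)$ is the set of linear maps $T:Z\to Y$ with $T(D)\subset K$.

Let $X$ be a set, and let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. We write $F(A)=\bigcup_{x\in A}F(x)$ and $(F,G)(x)=F(x)\times G(x)$. We consider the problems

$$(CP)\qquad K\text{-Min}\ F(x)\quad\text{subject to }x\in\Omega=\{x\in X:G(x)\cap(-D)\ne\emptyset\},$$

$$(LP_T)\qquad K\text{-Min}\ (F+T\circ G)(x)\quad\text{subject to }x\in X.$$

A pair $(x_0,y_0)$ is *feasible* if $x_0\in\Omega$ and $y_0\in F(x_0)$.

**Definition 2.2** ([2, 8]). For $S\subset Y$, put
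$$\operatorname{BeV}(S)=\{y\in S:\operatorname{vcl}(\operatorname{cone}(S-y+K))\cap(-K)=\{0\}\},$$
$$\operatorname{HuV}(S)=\{y\in S:\operatorname{vcl}(\operatorname{conv}\operatorname{cone}((S-y)\cup K))\cap(-K)=\{0\}\}.$$
A feasible pair $(x_0,y_0)$ is a *Benson-vectorial* (BeV) proper minimizer of $(CP)$ if $y_0\in\operatorname{BeV}(F(\Omega))$. It is a *Hurwicz-vectorial* (HuV) proper minimizer if $y_0\in\operatorname{HuV}(F(\Omega))$. For $(LP_T)$, replace $F$ by $F+T\circ G$ and $\Omega$ by $X$.

One always has $\operatorname{HuV}(S)\subset\operatorname{BeV}(S)$.

**Definition 2.3.** A *multiplier* at a feasible pair $(x_0,y_0)$ is a map $T\in\mathcal L_+(Z,Y)$ such that $0\in T(G(x_0))$ and $(x_0,y_0)$ is a BeV proper minimizer of $(LP_T)$. We speak of a *rank-one multiplier* if $T=\psi(\cdot)e$ with $e\in K\setminus\{0\}$ and $\psi\in D^+$, the case $\psi=0$ being allowed.

A problem is of *Slater type* if

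$$(SC)\qquad D\text{ is relatively solid},\qquad G(X)\subset L(D),\qquad G(X)\cap(-\operatorname{icr}(D))\neq\emptyset .$$

The middle inclusion is a reformulation of condition (19) in [8]. When $K$ is relatively solid, $F$ is *relatively solid $K$-subconvexlike* on $A$ if $F(A)+\operatorname{icr}(K)$ is convex and relatively solid [8, Proposition 3.2 and Definition 3.5]. The result to be improved is the following.

**Theorem 2.4** ([8, Theorem 6.2]). *Let $K$ and $D$ be pointed and relatively solid, let $K$ be vectorially closed, and let $\operatorname{cor}(K^+)\ne\emptyset$. Assume $(SC)$, that $(F,G)$ is relatively solid $K\times D$-subconvexlike on $X$, and that $F$ is relatively solid $K$-subconvexlike on $\Omega$. Then each BeV proper minimizer of $(CP)$ has a multiplier $T$ for which it is a HuV proper minimizer of $(LP_T)$.*

The hypothesis on $K^+$ is restrictive, as the next elementary observation shows. See [13] for a detailed study of such hypotheses.

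**Proposition 2.5.** *If $\operatorname{cor}(K^+)\neq\emptyset$, then $\dim L(K)<\infty$.*

*Proof.* Let $\varphi\in\operatorname{cor}(K^+)$. Given $k\in K\setminus\{0\}$, perturbing $\varphi$ by a functional that is negative at $k$ shows that $\varphi(k)>0$. Suppose that $K$ contains a linearly independent sequence $(k_n)$, and choose $f\in Y'$ with $f(k_n)=-n\varphi(k_n)$. Then $\varphi+tf\notin K^+$ for every $t>0$, a contradiction. □

## 3. Almost convex image cones

We attach to a feasible pair $(x_0,y_0)$ the cones
$$E=\operatorname{cone}\big((F,G)(X)+K\times D-(y_0,0)\big),$$
$$E_0=\operatorname{cone}(F(\Omega)+K-y_0),\qquad Z_0=\operatorname{cone}(G(X)+D).$$
If $\pi:Y\times Z\to Z$ is the projection, then $\pi(E)=Z_0$.

**Lemma 3.1.** *We have $K\times D\subset E$, $\ E+K\times D\subset E$ and $E_0=\{y:(y,0)\in E\}$. The cone $E^+$ consists of the pairs $(\varphi,\psi)\in K^+\times D^+$ such that*
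$$\varphi(y-y_0)+\psi(z)\ge0\qquad\forall(y,z)\in(F,G)(X).\tag{1}$$
*For each such pair, $\psi$ vanishes on $G(x_0)\cap(-D)$.*

*Proof.* Let $z_0\in G(x_0)\cap(-D)$. For $(k,d)\in K\times D$,
$$(k,d)=(y_0,z_0)+(k,d-z_0)-(y_0,0)\in E.$$
This gives the first inclusion, and the second follows from it and the definition of $E$. The formula for $E_0$ holds because $0\in G(x)+D$ means $x\in\Omega$. The description of $E^+$ is now immediate. Finally, (1) at $(y_0,z_0)$ gives $\psi(z_0)\ge0$, while $\psi\in D^+$ gives $\psi(z_0)\le0$. □

The next notion is an algebraic form of the almost convexity familiar in finite dimensions.

**Definition 3.2.** A cone $A$ is *relatively solid almost convex* if there is a relatively solid convex cone $C$ with $C\subset A\subset\operatorname{vcl}(C)$.

Our hypotheses on the feasible pair are the following.

**(A1)** $E$ is relatively solid almost convex.

**(A2)** $Z_0$ is a linear subspace of $Z$.

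**Proposition 3.3.** *Condition (A1) holds in each of these cases:*

(a) *$K$ and $D$ are relatively solid, and $(F,G)$ is relatively solid $K\times D$-subconvexlike on $X$;*

(b) *$K$ and $D$ are relatively solid, and $\operatorname{cone}((F,G)(X)-(y_0,0))+\operatorname{icr}(K\times D)$ is convex and relatively solid;*

(c) *$K$ and $D$ are solid, and $\operatorname{vcl}(E)$ is convex.*

*Moreover, $(SC)$ implies (A2), with $Z_0=L(D)$.*

*Proof.* In case (a) put $B=(F,G)(X)+\operatorname{icr}(K\times D)-(y_0,0)$. In case (b) let $B$ be the set in the statement. In case (c) put $B=\operatorname{vcl}(E)+\operatorname{cor}(K\times D)$. Each $B$ is convex and relatively solid.

By Lemma 3.1, $B\subset E$. To see this in case (c), let $b+t_nv\in E$ with $t_n\to0^+$, and let $w\in\operatorname{cor}(K\times D)$. Then $b+w=(b+t_nv)+(w-t_nv)\in E+K\times D$ for large $n$.

Put $C=\operatorname{cone}(B)\subset E$. If $a\in\operatorname{icr}(B)$ and $b\in B$, then $(1+\varepsilon)a-\varepsilon b\in B$ for some $\varepsilon>0$, so $a-\delta b\in C$ for some $\delta>0$. As $L(C)=C-C$, this gives $a\in\operatorname{icr}(C)$ (compare [8, Lemma 5.3]). Finally, fix $w\in\operatorname{icr}(K\times D)$. Every nonzero $b\in E$ satisfies $b+tw\in C$ for all $t>0$, whence $E\subset\operatorname{vcl}(C)$.

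Under $(SC)$ we have $Z_0\subset L(D)$. Take $z'\in G(X)\cap(-\operatorname{icr}(D))$. Each $z\in L(D)$ satisfies $tz\in z'+D$ for small $t>0$, so $z\in Z_0$. □

Cases (b) and (c) are modelled on the generalized subconvexlikeness of [12] and the near subconvexlikeness of [18]. Unlike $(SC)$, condition (A2) allows nontrivial equality constraints.

**Lemma 3.4.** *Assume (A1) and (A2). Let $C$ be a relatively solid convex cone with $C\subset E\subset\operatorname{vcl}(C)$, and put $C_0=\{y:(y,0)\in C\}$. Then $\pi(C)=Z_0$, the convex cone $C_0$ is relatively solid, and*
$$C_0\subset E_0\subset\{y:(y,0)\in\operatorname{vcl}(C)\}\subset\operatorname{vcl}(C_0).\tag{2}$$

*Proof.* Take $(u_1,z_1)\in\operatorname{icr}(C)$. By (A2) there is $u_2$ with $(u_2,-z_1)\in E$. For $u=u_1+u_2$, Lemma 2.1(i) gives $(u,0)\in\operatorname{icr}(C)$, and hence $u\in\operatorname{icr}(C_0)$. By the same lemma,
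$$(y+tu,z)\in C\qquad\forall(y,z)\in\operatorname{vcl}(C),\ \forall t>0.$$
This proves $\pi(C)=\pi(E)$ and the last inclusion in (2). The other inclusions follow from Lemma 3.1. □

Thus $E_0$ inherits the property of Definition 3.2 from $E$. This is why we shall need no separate assumption about $F$ on $\Omega$.

## 4. Optimality conditions

A set $\Phi\subset K^+$ will be called *total* if for every $k\in K\setminus\{0\}$ some $\varphi\in\Phi$ satisfies $\varphi(k)>0$. Total families will take the place of strictly positive functionals.

**Lemma 4.1.** *Let $y_0\in S\subset Y$. If $(S-y_0)^+\cap K^+$ is total, then $y_0\in\operatorname{HuV}(S)$.*

*Proof.* Every member of this family is nonnegative on $\operatorname{vcl}(\operatorname{conv}\operatorname{cone}((S-y_0)\cup K))$. At each point of $-K\setminus\{0\}$ some member is negative. □

**Theorem 4.2.** *Let $(x_0,y_0)$ be a feasible pair satisfying (A1) and (A2). The following are equivalent:*

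(i) *$(x_0,y_0)$ is a BeV proper minimizer of $(CP)$;*

(ii) *$(x_0,y_0)$ is a HuV proper minimizer of $(CP)$;*

(iii) *for each $k\in K\setminus\{0\}$ there is $(\varphi,\psi)\in E^+$ with $\varphi(k)>0$.*

*Proof.* Assume (i), and let $k\in K\setminus\{0\}$. Since $-k\notin\operatorname{vcl}(E_0)$, the inclusions (2) give $(-k,0)\notin\operatorname{vcl}(C)$. Lemma 2.1(ii) provides $(\varphi,\psi)\in C^+=E^+$ with $\varphi(k)>0$. So (iii) holds.

If $(\varphi,\psi)\in E^+$, then $\varphi\in E_0^+=(F(\Omega)-y_0)^+\cap K^+$. Hence (iii) implies (ii) by Lemma 4.1. Finally, (ii) always implies (i). □

For dual characterizations of Benson proper efficiency in locally convex spaces, see [14]. Notice that $\psi$ in (iii) depends on $k$. To obtain a multiplier we have to remove this dependence.

## 5. Scalarization

One way to remove the dependence is to find a single strictly positive $\varphi$. The relevant property of $K$ is an algebraic counterpart of one studied in [10, 15].

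**Definition 5.1.** The cone $K$ has the *algebraic Kreps–Yan property* (KY) in $Y$ if $M^+\cap K^{+s}\neq\emptyset$ for every vectorially closed, relatively solid convex cone $M\subset Y$ with $K\subset M$ and $M\cap(-K)=\{0\}$.

Parts (a)–(c) below adapt the countable exhaustion argument of Halmos and Savage [7], as used by Jouini, Napp and Schachermayer [10] and by Rokhlin [15]. Part (d) restates a theorem of Rokhlin.

**Proposition 5.2.** *The cone $K$ has (KY) in each of these cases:*

(a) *$L(K)$ has finite or countable dimension;*

(b) *there are $k_0\in\operatorname{icr}(K)$ and a set $Q\subset K\setminus\{0\}$, separable for the seminorm $\|y\|_0=\inf\{t>0:tk_0\pm y\in K\}$, such that each $k\in K\setminus\{0\}$ lies in $tq+K$ for some $q\in Q$ and $t>0$;*

(c) *$L(K)$ is a separable Banach space in which $K$ is closed;*

(d) *$Y=L^\infty(\mu)$ for a probability measure $\mu$, and $K$ is its natural cone.*

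*Proof.* Let $M$ be as in Definition 5.1. By Lemma 2.1(ii), $M^+$ is total. We first show that in cases (a)–(c) it contains a total sequence $(\varphi_n)$.

In case (a), write $L(K)$ as a countable union of finite dimensional subspaces $Y_j$. For each $j$, choose finitely many elements of $M^+$ whose restrictions to $Y_j$ have the same span as the restrictions of all elements of $M^+$. They cannot all vanish at a nonzero point of $K\cap Y_j$. The union of these finite sets is therefore total.

In case (b), each $\varphi\in K^+$ satisfies $|\varphi(y)|\le\varphi(k_0)\|y\|_0$ on $L(K)$. The sets $\{q\in Q:\varphi(q)>0\}$, $\varphi\in M^+$, thus form an open cover of a separable pseudometric space. The functionals of a countable subcover form a total family, because $k\in tq+K$ implies $\varphi(k)\ge t\varphi(q)$.

In case (c), the same argument applies to $Q=K\setminus\{0\}$ with the norm topology. Indeed, on a Banach space ordered by a closed generating cone, positive linear functionals are continuous [16, V.5.5].

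Now take $u\in\operatorname{icr}(M)$. By Lemma 2.1(iii), the series $\sum_n2^{-n}(1+\varphi_n(u))^{-1}\varphi_n$ converges pointwise on $L(M)$. Any linear extension of its sum belongs to $M^+\cap K^{+s}$.

In case (d), $M$ is norm closed. Indeed, if $y_n\in M$ and $y_n\to y$, then $y+\|y-y_n\|_\infty\mathbf 1\in y_n+K\subset M$, so $y\in\operatorname{vcl}(M)=M$. By [15, Theorem 2], every norm closed convex cone $M\supset L^\infty_+$ with $M\cap(-L_+^\infty)=\{0\}$ admits a strictly positive functional that is nonnegative on $M$. □

For example, (b) covers the natural cones of $C[0,1]$ and $\ell^\infty$, and (c) covers those of $\ell^p$ and $L^p[0,1]$ for $1\le p<\infty$.

**Theorem 5.3.** *Let $K$ have (KY), and let $(x_0,y_0)$ be a feasible pair satisfying (A1) and (A2). Then $(x_0,y_0)$ is a BeV proper minimizer of $(CP)$ if and only if there is $(\varphi,\psi)\in E^+$ with $\varphi\in K^{+s}$. In that case $y_0$ minimizes $\varphi$ on $F(\Omega)$.*

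*Proof.* Sufficiency and the last assertion follow from Theorem 4.2 and its proof.

For necessity, let $C$ and $C_0$ be as in Lemma 3.4, and put $M=\operatorname{vcl}(C_0)$. By (2), $K\subset M\subset\operatorname{vcl}(E_0)$, so $M\cap(-K)=\{0\}$. Lemma 2.1(ii) and (KY) give $\varphi\in M^+\cap K^{+s}$. Define
$$p(z)=\inf\{\varphi(y):(y,z)\in C\},\qquad z\in Z_0=\pi(C).$$
If $(y,z),(y',-z)\in C$, then $y+y'\in C_0$ and so $\varphi(y)\ge-\varphi(y')$. Since $Z_0$ is a subspace, $p$ is finite. It is sublinear because $C$ is a convex cone. By the Hahn–Banach theorem there is $\psi\in Z'$ with $-\psi\le p$ on $Z_0$. Then $(\varphi,\psi)\in C^+=E^+$. □

For $Z=\{0\}$, this contains [8, Theorem 5.4 and Corollary 5.5], by Propositions 2.5, 3.3(a) and 5.2(a).

Some assumption on $K$ is unavoidable here. The next example is in the spirit of [10, Example 2.1], which concerns $\ell^1$ over an uncountable set. It will be needed again in Section 7.

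**Example 5.4.** Let $\Gamma=\mathbb N^{\mathbb N}$, and let $c_{00}(\Gamma)$ be the space of finitely supported real functions on $\Gamma$. Writing $s^-=\max\{-s,0\}$, define
$$Y_*=\mathbb R\times c_{00}(\Gamma),\qquad K_*=\Big\{(r,y): r\ge\sum_{\gamma\in\Gamma}y(\gamma)^-\Big\},$$
$$M_*=\{(r,y): r+y(\gamma)\ge0\ \ \forall\gamma\in\Gamma\}.$$
Both $K_*$ and $M_*$ are vectorially closed convex cones. Also $K_*\subset M_*$ and $(1,0)\in\operatorname{cor}(K_*)$. The functional $(r,y)\mapsto2r+\sum_\gamma y(\gamma)$ is strictly positive on $K_*\setminus\{0\}$, so $K_*$ is pointed and has a base.

Every $(r,y)\in M_*$ has $r\ge0$, since $y$ vanishes somewhere. If also $(r,y)\in-K_*$, then $r=0$, $y\ge0$ and $y\le0$. Hence $M_*\cap(-K_*)=\{0\}$.

Let $\varphi\in M_*^+$, and write $1_J$ for the indicator function of $J\subset\Gamma$. For finite $J$ we have $(1,-1_J)\in M_*$, so $\sum_{\gamma\in J}\varphi(0,1_{\{\gamma\}})\le\varphi(1,0)$. As $\Gamma$ is uncountable, $\varphi$ vanishes at some point $(0,1_{\{\gamma\}})\in K_*$. Thus $0\in\operatorname{BeV}(M_*)$, but no element of $K_*^{+s}$ attains its minimum over $M_*$ at $0$.

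## 6. Lagrange multiplier rules

We now remove the dependence of $\psi$ on $k$ in a second way, which lets $\varphi$ vary. For a subspace $W\subset Z$, put
$$\nu(D,W)=\dim\operatorname{span}\{\psi|_W:\psi\in D^+\},\qquad\nu(D)=\nu(D,L(D)).$$
These numbers are finite if $\dim Z<\infty$. Suppose that $D$ is pointed, vectorially closed and relatively solid. Then $D^+$ separates points by Lemma 2.1(ii), so $\nu(D)<\infty$ means $\dim L(D)<\infty$.

**Lemma 6.1.** *Let $P\subset K^+\times D^+$ be a convex cone whose first components form a total set. Let $W\subset Z$ be a subspace with $\nu(D,W)<\infty$, and let $e\in K\setminus\{0\}$. Then there is $(\varphi_0,\psi_0)\in P$ with the following property. For every $k\in K\setminus\{0\}$, some $(\varphi_k,\psi_k)\in P$ satisfies*
$$\varphi_k(k)>0,\qquad\varphi_k(e)=1,\qquad\psi_k|_W=\psi_0|_W.\tag{3}$$

*Proof.* Consider the linear map $\Lambda(\varphi,\psi)=(\varphi(e),\psi|_W)$. The convex cone $\Lambda(P)$ is finite dimensional, so we can choose $(\varphi_0,\psi_0)\in P$ with $\Lambda(\varphi_0,\psi_0)\in\operatorname{icr}(\Lambda(P))$. For every $(\varphi,\psi)\in P$ there are then $\varepsilon>0$ and $(\varphi',\psi')\in P$ such that
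$$\Lambda(\varphi_0,\psi_0)=\varepsilon\Lambda(\varphi,\psi)+\Lambda(\varphi',\psi').\tag{4}$$
Applying (4) to a pair with $\varphi(e)>0$, we obtain $\varphi_0(e)>0$. After rescaling we may assume that $\varphi_0(e)=1$.

Given $k\in K\setminus\{0\}$, apply (4) to a pair with $\varphi(k)>0$, and put $(\varphi_k,\psi_k)=\varepsilon(\varphi,\psi)+(\varphi',\psi')\in P$. Then $\varphi_k(k)\ge\varepsilon\varphi(k)>0$, and (4) gives the two equalities in (3). □

**Theorem 6.2.** *Let $(x_0,y_0)$ be a feasible pair satisfying (A1) and (A2), and fix any $e\in K\setminus\{0\}$. Assume one of the following:*

(a) *$\nu(D,Z_0)<\infty$, which is true whenever $\dim Z<\infty$;*

(b) *$K$ has (KY).*

*Then the following statements are equivalent:*

(i) *$(x_0,y_0)$ is a BeV proper minimizer of $(CP)$;*

(ii) *$(x_0,y_0)$ is a HuV proper minimizer of $(CP)$;*

(iii) *there is $\psi_0\in D^+$, vanishing on $G(x_0)\cap(-D)$, such that $(x_0,y_0)$ is a HuV proper minimizer of $(LP_T)$ for $T=\psi_0(\cdot)e$;*

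(iv) *there is a multiplier at $(x_0,y_0)$.*

*Proof.* The equivalence of (i) and (ii) is part of Theorem 4.2, and (iii) clearly implies (iv).

(iv) ⇒ (i). Let $T$ be a multiplier. For $x\in\Omega$, choose $z\in G(x)\cap(-D)$. For $y\in F(x)$ and $k\in K$ we have $y+k=(y+Tz)+(k-Tz)$, where $k-Tz\in K$. Therefore
$$F(\Omega)+K\subset(F+T\circ G)(X)+K,\tag{5}$$
and (i) follows.

(i) ⇒ (iii). There are pairs $(\varphi_0,\psi_0)\in E^+$ and $(\varphi_k,\psi_k)\in E^+$, $k\in K\setminus\{0\}$, which satisfy (3) with $W=Z_0$. In case (a) they come from Theorem 4.2 and Lemma 6.1, applied to $P=E^+$. In case (b) we take all of them equal to the pair of Theorem 5.3, rescaled so that $\varphi(e)=1$.

By Lemma 3.1, $\psi_0\in D^+$ and $\psi_0$ vanishes on $G(x_0)\cap(-D)$. Hence $T=\psi_0(\cdot)e$ is positive and $y_0\in(F+T\circ G)(x_0)$. Let $(y,z)\in(F,G)(X)$. Since $z\in Z_0$, conditions (3) and (1) give
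$$\varphi_k(y+Tz-y_0)=\varphi_k(y-y_0)+\psi_0(z)\varphi_k(e)=\varphi_k(y-y_0)+\psi_k(z)\ge0.\tag{6}$$
The family $\{\varphi_k\}$ is total, so $y_0\in\operatorname{HuV}((F+T\circ G)(X))$ by Lemma 4.1. □

**Remark 6.3.** Theorem 2.4 is contained in case (b), by Propositions 2.5, 3.3 and 5.2(a). In case (a), the cone $K$ is only required to be nontrivial, convex and pointed. In both cases the subconvexlikeness of $F$ on $\Omega$ has been dropped, and $(SC)$ has been relaxed to (A2).

Operators of the form $\psi(\cdot)e$ are classical for weak minimizers (see Schrage [17]) and also appear in the proof in [8]. There $\psi$ is attached to a single functional $\varphi$. The next example shows that, without strict positivity, the choice of $\psi$ made in Lemma 6.1 matters.

**Example 6.4.** Let $Y$ be the space of all bounded functions on $[0,1]$, and let $K$ be the cone of nonnegative ones. Then $K^{+s}=\emptyset$, because $\sum_{t\in J}\varphi(1_{\{t\}})\le\varphi(\mathbf 1)$ for every $\varphi\in K^+$ and every finite $J\subset[0,1]$.

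Take $X=Z=\mathbb R$, $D=\mathbb R_+$, $F(x)=\{xh\}$ with $h(t)=1+t$, and $G(x)=\{-x\}$. The pair $(0,0)$ is a BeV proper minimizer satisfying (A1) and (A2). Identifying $Z'$ with $\mathbb R$ and taking $e=\mathbf 1$, we find
$$E^+=\{(\varphi,\varphi(h)):\varphi\in K^+\},\qquad\Lambda(E^+)=\{(r,\lambda):0\le r\le\lambda\le2r\}.$$
The preceding proofs show that $Tz=\lambda ze$ is a multiplier for $1<\lambda<2$. It is not a multiplier for $\lambda=1$ or $\lambda=2$, since the line $(F+T\circ G)(X)=\mathbb R(h-\lambda\mathbf 1)$ then meets $-K\setminus\{0\}$.

Lemma 6.1 also applies to the usual topological notions of Benson and Hurwicz proper efficiency, in which the closure $\operatorname{cl}$ replaces $\operatorname{vcl}$. Here no relative solidity of $E$ is needed.

**Theorem 6.5.** *Let $Y$ be a Hausdorff locally convex space, let $\dim Z<\infty$, and fix $e\in K\setminus\{0\}$. Let $(x_0,y_0)$ be a feasible pair such that $\operatorname{cl}(E)$ is convex, and assume that $G(X)\cap(-\operatorname{int}(D))\ne\emptyset$. Then the following are equivalent:*

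(i) *$y_0$ is a Benson proper efficient point of $F(\Omega)$;*

(ii) *there is $\psi_0\in D^+$, vanishing on $G(x_0)\cap(-D)$, such that $y_0$ is a Hurwicz proper efficient point of $(F+T\circ G)(X)$ for $T=\psi_0(\cdot)e$.*

*Proof.* That (ii) implies (i) follows from (5). Assume (i), let $k\in K\setminus\{0\}$, and choose $(y',z')\in E$ with $z'\in-\operatorname{int}(D)$.

Suppose that $(-k,0)\in\operatorname{cl}(E)$. For $t>0$, the point $(-k+ty',tz')$ lies in the convex cone $\operatorname{cl}(E)$, so it is the limit of a net $(y_i,z_i)$ in $E$. Eventually $z_i\in-D$, and then $y_i\in E_0$ by Lemma 3.1. Hence $-k+ty'\in\operatorname{cl}(E_0)$. Letting $t\to0^+$ contradicts (i).

We can therefore separate $(-k,0)$ from $\operatorname{cl}(E)$. This gives $(\varphi,\psi)\in E^+$ with $\varphi$ continuous and $\varphi(k)>0$. Apply Lemma 6.1 with $W=Z$ to the cone of all pairs in $E^+$ with continuous first component. The resulting functionals $\varphi_k$ are continuous and satisfy (6). They are thus nonnegative on the closed convex cone generated by $((F+T\circ G)(X)-y_0)\cup K$, which consequently misses $-K\setminus\{0\}$. The assertion about $G(x_0)\cap(-D)$ comes from Lemma 3.1. □

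## 7. Sharpness of the multiplier rule

We show that each of the conditions (a) and (b) in Theorem 6.2 is optimal in a precise sense. We begin with (a).

Let $D$ be relatively solid with $\nu(D)=\infty$. Put $W=L(D)$, fix $d\in\operatorname{icr}(D)$, and define
$$\Delta=\{\psi\in D^+:\psi(d)=1\},\qquad\|z\|=\sup_{\psi\in\Delta}|\psi(z)|\quad(z\in W).$$
By Lemma 2.1(iii), any $\psi\in D^+$ with $\psi(d)=0$ vanishes on $W$, so $\Delta\ne\emptyset$. By the same lemma, $\|\cdot\|$ is a finite seminorm. Moreover, $|\psi(z)|\le\psi(d)\|z\|$ for all $\psi\in D^+$ and $z\in W$. Since $\nu(D)=\infty$, the kernel of the seminorm has infinite codimension in $W$.

If $\|z\|\le1$, then $d\pm z\in\operatorname{vcl}(D)$ by Lemma 2.1(ii). Hence, by Lemma 2.1(i),
$$\|z\|\le1\ \Longrightarrow\ 2d\pm z\in D.\tag{7}$$

We use Dvoretzky's theorem [4] in the following form. Given an infinite dimensional normed space, $m\in\mathbb N$ and $\theta\in(0,1)$, there are vectors $z_1,\dots,z_m$ such that
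$$\theta|a|_2\le\Big\|\sum_ia_iz_i\Big\|\le|a|_2\qquad\forall a\in\mathbb R^m,$$
where $|\cdot|_2$ is the Euclidean norm.

**Lemma 7.1.** *Let $V$ be a subspace of finite codimension in $W$, let $m\in\mathbb N$ and let $0<\eta\le1$. There are $z_1,\dots,z_m\in V$ and $\psi_1,\dots,\psi_m\in\Delta$ such that*
$$\Big\|\sum_ia_iz_i\Big\|\le|a|_2\qquad\forall a\in\mathbb R^m,\tag{8}$$
$$\psi_i(z_i)\ge1-\eta,\qquad|\psi_i(z_j)|\le\eta\quad(i\ne j).\tag{9}$$

*Proof.* The quotient of $V$ by the kernel of the seminorm on $V$ is an infinite dimensional normed space. Dvoretzky's theorem gives $z_i\in V$ satisfying (8) and $\|z_i\|>\sqrt{1-\eta^2}$. Changing the sign of $z_i$ if necessary, we find $\psi_i\in\Delta$ with $\psi_i(z_i)>\sqrt{1-\eta^2}\ge1-\eta$. Taking $a_j=\psi_i(z_j)$ in (8) yields $\sum_j\psi_i(z_j)^2\le1$, which gives the bound for $j\neq i$. □

The second lemma is an elementary substitute for the well-known fact that the inclusion of $\ell^1$ in $\ell^\infty$ is absolutely summing.

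**Lemma 7.2.** *Let $z_1,\dots,z_m\in W$ satisfy (8), and let $\beta,\delta>0$. Let $(\tau_\alpha)$ be a family in $W'$ such that $\sum_\alpha|\tau_\alpha(z)|\le\beta\|z\|$ for all $z\in W$. If $m>(\beta/\delta)^4$, then there is $i$ such that $|\tau_\alpha(z_i)|<\delta$ for all $\alpha$.*

*Proof.* Suppose that for each $i$ there is $\alpha_i$ with $|\tau_{\alpha_i}(z_i)|\ge\delta$, and put $I_\alpha=\{i:\alpha_i=\alpha\}$. For a suitable choice of signs,
$$\delta|I_\alpha|\le\tau_\alpha\Big(\sum_{i\in I_\alpha}\pm z_i\Big)\le\beta|I_\alpha|^{1/2}.$$
So $|I_\alpha|\le(\beta/\delta)^2$.

Let $J$ contain exactly one index from each nonempty $I_\alpha$. The indices $\alpha_i$, $i\in J$, are distinct. Hence, for all $s\in\{-1,1\}^J$,
$$\sum_{i\in J}\Big|\tau_{\alpha_i}\Big(\sum_{j\in J}s_jz_j\Big)\Big|\le\beta|J|^{1/2}.$$
The average over $s$ of $s_i\tau_{\alpha_i}(\sum_js_jz_j)$ equals $\tau_{\alpha_i}(z_i)$. So the average of each summand on the left is at least $\delta$, and $|J|\le(\beta/\delta)^2$. It follows that $m\le(\beta/\delta)^4$, a contradiction. □

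**Theorem 7.3.** *Let $D\subset Z$ be a relatively solid convex cone. The following are equivalent:*

(i) *$\nu(D)<\infty$.*

(ii) *For all $Y$ and $K$, and every problem $(CP)$ with constraint cone $D$ satisfying $(SC)$, each BeV proper minimizer satisfying (A1) has a multiplier.*

(iii) *Statement (ii) holds for the single pair $(Y,K)=(Y_*,K_*)$ of Example 5.4.*

*If $\nu(D)=\infty$, a counterexample to (iii) can be chosen in which $X$ is a convex cone, $F$ and $G$ are restrictions of single-valued linear maps, and both subconvexlikeness assumptions of Theorem 2.4 hold.*

*Proof.* Under $(SC)$ we have $Z_0=L(D)$, so (i) implies (ii) by Theorem 6.2(a). Clearly (ii) implies (iii). We assume that $\nu(D)=\infty$ and construct the counterexample.

*Step 1: a family of positive functionals.* Fix integers $m_n>(n^2\,n!)^4$. By induction on $n$, apply Lemma 7.1 with $m=m_n$, $\eta=1/n$ and
$$V=\{z\in W:\psi_{l,j}(z)=0\ \text{ for all } l<n,\ j\le m_l\}.$$
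This gives vectors $z_{n,i}$ and functionals $\psi_{n,i}$ for $1\le i\le m_n$.

For $\gamma\in\Gamma=\mathbb N^{\mathbb N}$, put $\gamma_n=\min\{\gamma(n),m_n\}$ and
$$\psi_\gamma(z)=\sum_{n=1}^\infty\frac{\psi_{n,\gamma_n}(z)}{n!},\qquad z\in W.$$
The series converges, $\psi_\gamma$ is linear and nonnegative on $D$, and $\psi_\gamma(d)<2$.

Put $w_{n,i}=n!\,z_{n,i}$. In the series for $\psi_\gamma(w_{n,i})$, the terms of index $l<n$ vanish. The terms of index $l>n$ have a sum of absolute value at most $n!\sum_{l>n}1/l!\le1/n$. By (9),
$$\psi_\gamma(w_{n,i})\ge-\frac2n\quad\text{for all }\gamma,\qquad\psi_\gamma(w_{n,i})\ge1-\frac2n\quad\text{if }\gamma_n=i.\tag{10}$$

*Step 2: the problem.* Define
$$X=\{(r,y,z)\in Y_*\times W:\ r+y(\gamma)+\psi_\gamma(z)\ge0\ \ \forall\gamma\in\Gamma\},$$
$$F(r,y,z)=\{(r,y)\},\qquad G(r,y,z)=\{z\}.$$
The set $(F,G)(X)=X$ is a convex cone in $Y_*\times W$, and $K_*\times D$ is solid in that space. So $(F,G)$ is relatively solid $K_*\times D$-subconvexlike on $X$, and (A1) holds. Since $(2,0,-d)\in X$, condition $(SC)$ holds too.

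If $(r,y,z)\in X$ and $z\in-D$, then $r+y(\gamma)\ge0$ for all $\gamma$. Conversely, $M_*\times\{0\}\subset\Omega$. Hence $F(\Omega)=M_*$, and $F$ is relatively solid $K_*$-subconvexlike on $\Omega$. By Example 5.4, $(x_0,y_0)=(0,0)$ is a BeV proper minimizer of $(CP)$.

*Step 3: a bound for positive operators.* Let $T\in\mathcal L_+(Z,Y_*)$ be arbitrary. Write $Tz=(\rho(z),\tau(z))$, $\tau_\gamma(z)=\tau(z)(\gamma)$ and $T(2d)=(a,b)$.

If $z\in W$ and $\|z\|\le1$, then $(a\pm\rho(z),b\pm\tau(z))\in K_*$ by (7). In particular $|\rho(z)|\le a$. Also,
$$|\tau_\gamma(z)|\le|b(\gamma)|+(b(\gamma)+\tau_\gamma(z))^-+(b(\gamma)-\tau_\gamma(z))^-.$$
Summing over $\gamma$ gives $\sum_\gamma|\tau_\gamma(z)|\le\sum_\gamma|b(\gamma)|+2a$. By homogeneity, there is $\beta>0$ such that
$$|\rho(z)|+\sum_{\gamma\in\Gamma}|\tau_\gamma(z)|\le\beta\|z\|\qquad\forall z\in W.$$

*Step 4: $T$ is not a multiplier.* Let $n\ge\beta$ and $\delta=1/(n\cdot n!)$. Then $(\beta/\delta)^4\le(n^2\,n!)^4<m_n$. Apply Lemma 7.2 to the vectors $z_{n,i}$ and the family consisting of $\rho$ and all the $\tau_\gamma$. We obtain $i_n\le m_n$ such that $w_n=w_{n,i_n}$ satisfies
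$$|\rho(w_n)|<\frac1n,\qquad|\tau_\gamma(w_n)|<\frac1n\quad\forall\gamma\in\Gamma.\tag{11}$$

Choose $\sigma\in\Gamma$ with $\sigma(n)=i_n$ for all $n\ge\beta$. For these $n$, put
$$x_n=\Big(\frac4n-\rho(w_n),\ -1_{\{\sigma\}}-\tau(w_n),\ w_n\Big)\in Y_*\times W.$$
By (10) and (11), for every $\gamma\in\Gamma$,
$$\Big(\frac4n-\rho(w_n)\Big)-1_{\{\sigma\}}(\gamma)-\tau_\gamma(w_n)+\psi_\gamma(w_n)\ \ge\ \frac3n-1_{\{\sigma\}}(\gamma)-\frac1n+\Big(1_{\{\sigma\}}(\gamma)-\frac2n\Big)=0.$$
So $x_n\in X$. On the other hand,
$$(F+T\circ G)(x_n)=\Big\{(0,-1_{\{\sigma\}})+\frac4n(1,0)\Big\}.$$
Hence the point $(0,-1_{\{\sigma\}})\in-K_*\setminus\{0\}$ belongs to $\operatorname{vcl}((F+T\circ G)(X))$. Therefore $(0,0)$ is not a BeV proper minimizer of $(LP_T)$. □

We now fix the ordering cone and let the constraints vary. For rank-one multipliers, condition (b) of Theorem 6.2 then becomes necessary.

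**Theorem 7.4.** *For a pointed convex cone $K\ne\{0\}$ in $Y$, the following are equivalent:*

(i) *$K$ has (KY).*

(ii) *For all $Z$ and $D$, and every problem $(CP)$ with ordering cone $K$ satisfying $(SC)$, each BeV proper minimizer satisfying (A1) has a rank-one multiplier.*

*Proof.* Theorem 6.2(b) and Proposition 3.3 show that (i) implies (ii).

Assume (ii), and let $M$ be as in Definition 5.1. Put $X=L(M)$ and $Z=X/(M\cap(-M))$. Let $q:X\to Z$ be the quotient map and $D=q(M)$. Then $D$ is a pointed solid convex cone and $q^{-1}(D)=M$. Define $F(x)=\{x\}$ and $G(x)=\{-q(x)\}$.

Condition $(SC)$ holds and $\Omega=M$, so $(0,0)$ is a BeV proper minimizer. Moreover,
$$E=\{(y,z)\in X\times Z:q(y)+z\in D\}$$
is a convex cone that is solid in $X\times Z$. Thus (A1) holds.

Let $T=\psi(\cdot)e$ be a rank-one multiplier, and put $\varphi=\psi\circ q$. Then $\varphi\ge0$ on $M$. If $\varphi(k)=0$ for some $k\in K\setminus\{0\}$, then $(F+T\circ G)(-k)=\{-k\}$, which is impossible for a multiplier. Hence any linear extension of $\varphi$ to $Y$ belongs to $M^+\cap K^{+s}$. □

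**Remark 7.5.** Theorems 7.3 and 7.4 each fix one cone and quantify over the other. They do not assert that (a) or (b) of Theorem 6.2 is necessary for a given pair $(K,D)$. Theorem 7.3 concerns problems of Slater type, the setting of [8], and we have not proved an analogue for infinitely many equality constraints. Finally, Proposition 5.2 gives only sufficient conditions for (KY). The problem of describing the Banach lattices with the corresponding topological property was raised in [15].
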